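# Load-Driven Elasticity in Multi-resource Network Slicing: Can It Coexist with Protection and Efficiency?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network slicing scheme should protect each slice relative to static partitioning and use resources efficiently. It should also be *elastic*: the total rate of a user class should not fall when users join it. Zheng and de Veciana showed that Share Constrained Slicing (SCS) with logarithmic utility meets these goals when each user needs one resource. We determine how far this extends to users who need several, allowing any rule that sets rates as a function of the current user counts.

Under SCS a class's rate can fall by a factor of at most $2-s$, where $s$ is its slice's share, and this is tight. No protective, work conserving rule has a better universal constant than 2: with $V$ equal slices, factors arbitrarily close to $2V/(V+1)$ are unavoidable on suitable networks.

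Keeping exact elasticity and one other goal can cost an unbounded factor in the third. On one fixed network with two slices and six resources, every Pareto efficient elastic rule lets some slice's utility approach zero. On a network with $V$ equal slices, every protective elastic rule leaves some slice, in some state, a factor $\Omega(\sqrt V)$ below its SCS utility. If both other goals are relaxed, an elastic rule can give every class half of its SCS rate, and no larger fraction is possible on all networks.

## I. Introduction

Tenants of a shared edge infrastructure buy long-term shares of it, and then serve user populations that move and fluctuate. A single user may need radio, backhaul and compute resources at once. Zheng and de Veciana [1] identify three goals for this setting. A slice should do at least as well as it would with a fixed fraction of every resource. Capacity should be used efficiently. Finally, allocations should follow the load, so that a class which gains users does not lose resources. They call the last property *load-driven elasticity*.

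Their scheme, $\alpha$-SCS, divides each slice's share among its users and computes a weighted fair allocation. For $\alpha=1$ it is protective and efficient on every network. Elasticity is argued informally in general, but is proved only when each user needs a single resource [1, Theorem 1]. Related work treats strategic slices [2], per-resource guarantees [3] and market equilibria with several resource types [4]. To our knowledge, it has not been determined whether SCS, or any other rule, meets all three goals when users need several resources.

Other conflicts in multi-tenant sharing are known. FairCloud [5] exhibits trade-offs among minimum guarantees, proportionality and utilization. HUG [6] does so for optimal isolation and work conservation. Fair allocations can also respond counter-intuitively to changes in capacity [7]. These results do not concern the response of a class to its own load.

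The closest results come from mechanism design. In exchange economies, efficiency and strategy-proofness are incompatible with individual rationality [8] and with minimum consumption guarantees [10], and they force dictatorship when there are two agents [9]. In Fisher markets with Leontief or linear utilities, misreporting gains a factor of at most 2 [11], [12]. The same constant has since appeared in cake cutting [13] and in budget division [14]. A truthful mechanism can guarantee each agent $1/e$ of its proportionally fair utility, and none can guarantee more than $1/2$ [15].

Elasticity is weaker than strategy-proofness (see Section II), so these impossibility results do not settle our question. Indeed, with one resource per user SCS is elastic, although slices can gain by distorting their weights [2], [12]. We show that the weaker property already leads to impossibility once users need two resources.

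*Contributions:* We use the logarithmic slice utility of [1] and consider all rules that map user counts to feasible rates. For each pair of goals we ask what remains of the third.

1. *Protection and efficiency.* Under 1-SCS, elasticity holds up to a factor of 2, and we find the exact factor for each share and each amount of growth (Theorem 1). No protective rule has a smaller constant on all networks, even if efficiency is weakened to work conservation (Theorem 2). For $\alpha\ne1$, including the max-min surrogate recommended in [1], $\alpha$-SCS has no constant valid on all networks (Proposition 1).
2. *Elasticity and efficiency.* On a fixed six-resource network, no rule with these properties guarantees both slices a positive fraction of their static utility (Theorem 3).
3. *Elasticity and protection.* On suitable networks with many slices, every such rule has a state in which it gains almost nothing over static partitioning, although SCS gains an arbitrarily large factor for one slice (Theorem 4).

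We also construct an exactly elastic rule that gives every class at least half of its SCS rate, which is the best fraction possible on all networks (Corollary 1).

*Paper organization:* Section II presents the model. Section III analyzes the elasticity of SCS. Section IV proves the lower bounds for general rules, and Section V concludes.

## II. Allocation rules in network slicing

We use the model of [1]. A *network* has a finite set $\mathcal R$ of unit-capacity resources and $V$ slices, with shares $s_v>0$ summing to 1. Slice $v$ supports a finite set $\mathcal C^v$ of user classes, and $v(c)$ denotes the slice of class $c$. Each unit of rate given to class $c$ consumes $d_c^r\ge0$ of resource $r$. We say that $c$ *uses* $r$ if $d_c^r>0$, and every class uses some resource. A vector $\phi\ge0$ of total class rates is *feasible* if
$$\sum_c d_c^r\phi_c\le1\qquad\text{for all } r\in\mathcal R .$$
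A resource is *saturated* if its constraint holds with equality.

A *state* $\mathbf n$ lists the number $n_c\ge1$ of users in each class. Excluding empty classes only strengthens our lower bounds. We write $n^v=\sum_{c\in\mathcal C^v}n_c$, and $\mathbf e_c$ for the unit vector of class $c$. The utility of slice $v$ is
$$u_v(\phi;\mathbf n)=\prod_{c\in\mathcal C^v}\phi_c^{\,n_c/n^v}.$$
The slice utility of [1], for $\alpha=1$ and equal intra-slice weights, is $s_v\log u_v$ plus a term independent of $\phi$. Under static partitioning the slice obtains
$$u_v^P(\mathbf n)=\max\Big\{u_v(\phi;\mathbf n):\ \phi\ge 0,\ \sum_{c\in\mathcal C^v}d_c^r\phi_c\le s_v\ \text{ for all } r\Big\}.$$

A *rule* on a network assigns a feasible allocation $\phi(\mathbf n)$ to each state. It may be tailored to the network, and need not be continuous, symmetric or easy to compute.

**Definition 1 (Properties of rules).** A rule is

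- *protective* if $u_v(\phi(\mathbf n);\mathbf n)\ge u_v^P(\mathbf n)$ for all $v$ and $\mathbf n$;
- *efficient* if, in every state, no feasible allocation raises one slice's utility without lowering another's;
- *work conserving* if, in every state, every class uses a saturated resource;
- *$\kappa$-elastic*, for $\kappa\ge1$, if $\phi_c(\mathbf n)\le\kappa\,\phi_c(\mathbf n+k\mathbf e_c)$ for all $\mathbf n$, all $c$ and all integers $k\ge1$.

A 1-elastic rule is called *elastic*.

An efficient allocation with positive rates is work conserving. Elasticity is the weak form of the monotonicity in [1, Theorem 1].

To compare elasticity with strategy-proofness, take a rule with positive rates under which no slice gains by misreporting its counts. Put $\ell_j=\log\phi_j(\mathbf n+\mathbf e_c)-\log\phi_j(\mathbf n)$ for $j\in\mathcal C^{v(c)}$. Truthfulness in the two states gives $\sum_jn_j\ell_j\le0\le\sum_jn_j\ell_j+\ell_c$. Hence $\ell_c\ge0$, and the rule is elastic.

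**Definition 2 ($\alpha$-SCS [1]).** Let $q_c=s_{v(c)}n_c/n^{v(c)}$. For $\alpha>0$, $\alpha$-SCS selects the feasible allocation that maximizes $\sum_cq_c^\alpha\phi_c^{1-\alpha}/(1-\alpha)$, or $\sum_cq_c\log\phi_c$ if $\alpha=1$. For $\alpha=\infty$ it selects the max-min fair allocation with weights $q_c$.

We write SCS for 1-SCS, and $\phi^S(\mathbf n)$ for its allocation. SCS maximizes $\sum_vs_v\log u_v$, so it is efficient and work conserving. Its first-order optimality condition is
$$\sum_cq_c\,\frac{\phi_c}{\phi^S_c(\mathbf n)}\le1\qquad\text{for every feasible }\phi. \tag{1}$$
SCS is also protective [1, Theorem 3]. To see this, apply (1) to slice $v$'s static allocation divided by $s_v$, and use the AM-GM inequality.

*Example:* Two slices have equal shares. Slice 1 has classes $c$ and $c'$, and Slice 2 has a class $b$. The constraints are $\phi_c+\phi_b/2\le1$ and $\phi_{c'}+\phi_b\le1$. SCS saturates both, and with $p=n_c/n^1$ its allocation satisfies
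$$\frac1{\phi_b}=\frac{p}{2-\phi_b}+\frac{1-p}{1-\phi_b}.$$
Let $n_{c'}=1$. Class $c$ receives a total rate of $2/3$ with two users, but only $3/5$ with nine. Its new users draw weight away from $c'$, which had been holding back the competing class $b$.

Several proofs use states in which some classes are much larger than others. The following lemma lets us pass to the limit.

**Lemma 1.** *Consider a sequence of states along which $n_c/n^{v(c)}\to p_c$ for every $c$, and a rule's allocations converge to $\bar\phi$.*

*(a) If the rule is work conserving, every class uses a resource saturated by $\bar\phi$.*

*(b) If the rule is protective and the largest demand of every class equals 1, then $\bar\phi_c\ge s_{v(c)}$ whenever $p_c=1$.*

*(c) If the rule is SCS, then $\bar\phi$ maximizes $\sum_{c:\,p_c>0}s_{v(c)}p_c\log\phi_c$ over feasible allocations. This determines $\bar\phi_c$ whenever $p_c>0$.*

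*Proof:* For (a), each class uses some resource that is saturated infinitely often along the sequence.

For (b), let $v=v(c)$. All rates are at most 1, so $u_v\le\phi_c^{\,n_c/n^v}$, which tends to $\bar\phi_c$. Under static partitioning the slice can give rate $(1-\varepsilon)s_v$ to $c$ and rate $\varepsilon s_v/|\mathcal C^v|$ to each of its other classes. Thus $\liminf u_v^P\ge(1-\varepsilon)s_v$ for every $\varepsilon\in(0,1)$.

For (c), compare the SCS objective with its value at a fixed positive feasible allocation. Feasible rates are bounded above, so the terms with $p_c=0$ contribute at most $o(1)$. Hence $\bar\phi$ does at least as well in the limiting objective as every positive feasible allocation, and these are dense in the feasible set. Uniqueness follows from strict concavity. ∎

## III. Elasticity of SCS

### A. Logarithmic utility

We first determine how large the effect in the example can be.

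**Theorem 1.** *On any network, let $\mathbf n'$ be obtained from $\mathbf n$ by adding users to a class $c\in\mathcal C^v$, so that the population of slice $v$ is multiplied by $g>1$. Then*
$$\frac{\phi_c^S(\mathbf n)}{\phi_c^S(\mathbf n')}\le1+(1-s_v)\frac{\sqrt g-1}{\sqrt g+1}\le 2-s_v. \tag{2}$$
*For every $s_v\in(0,1)$ and every rational $g>1$, the first bound is approached arbitrarily closely on a network with two slices and two resources.*

**Remark:** SCS is therefore 2-elastic, whatever the size of the network and the demands. If the slice's population at most doubles, the factor is below 1.18. As $g\to\infty$ the slice comes to value only class $c$, and (2) parallels the incentive ratio of 2 for Leontief markets [11].

*Proof:* Let $q$ and $q'$ be the weights in the two states, and put $\rho_j=\phi_j^S(\mathbf n)/\phi_j^S(\mathbf n')$. Applying (1) in each state gives
$$\sum_jq_j/\rho_j\le1,\qquad\sum_jq'_j\rho_j\le1 .$$
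Set $s=s_v$, $\sigma=g^{-1/2}$ and $\tau=1-s+s\sigma$. Let $\hat q_j=\sigma^2q_j$ for $j\in\mathcal C^v$, and $\hat q_j=q_j$ otherwise. Then
$$q'=\hat q+(1-\sigma^2)s\,\mathbf e_c,\qquad\sum_j\sqrt{\hat q_jq_j}=\tau .$$
By the Cauchy-Schwarz inequality,
$$\tau^2\le\Big(\sum_j\hat q_j\rho_j\Big)\Big(\sum_jq_j/\rho_j\Big)\le1-(1-\sigma^2)s\rho_c .$$
Since $1-\tau=s(1-\sigma)$, we obtain
$$\rho_c\le\frac{1-\tau^2}{(1-\sigma^2)s}=\frac{1+\tau}{1+\sigma}=1+(1-s)\frac{1-\sigma}{1+\sigma}, \tag{3}$$
which is (2).

For tightness, give slice $v$ two classes $c,c'$ and the other slice one class $b$, with constraints
$$\phi_c+\tau\sigma\,\phi_{c'}+\tau\,\phi_b\le1,\qquad\phi_{c'}+\phi_b\le1 .$$
Take $(n_c,n_{c'},n_b)=(1,M-1,1)$ and $\mathbf n'=\mathbf n+(g-1)M\mathbf e_c$. Let $M\to\infty$ through values for which $gM$ is an integer, and apply Lemma 1(c).

In state $\mathbf n$ the limiting weights are $(0,s,1-s)$. The optimum under the second constraint alone is $(\phi_{c'},\phi_b)=(s,1-s)$, which consumes $\tau^2<1$ of the first resource. Class $c$ takes the rest, so $\phi_c^S(\mathbf n)\to1-\tau^2$.

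In state $\mathbf n'$ the limiting weights are $((1-\sigma^2)s,\ \sigma^2s,\ 1-s)$. The optimum under the first constraint alone is
$$\big((1-\sigma^2)s,\ \sigma s/\tau,\ (1-s)/\tau\big),$$
and it satisfies the second. So $\phi_c^S(\mathbf n')\to(1-\sigma^2)s$, and the ratio tends to the bound in (3). ∎

### B. Other values of $\alpha$

With one resource per user, $\alpha$-SCS is elastic for every $\alpha$ [1]. With several resources, only $\alpha=1$ retains a uniform guarantee.

**Proposition 1.** *For every $\alpha\in(0,\infty]$ with $\alpha\ne1$ and every $\kappa\ge1$, there is a network with two equal slices and two resources on which $\alpha$-SCS is not $\kappa$-elastic.*

*Proof:* Use the classes of the example, with constraints $D\phi_c+\phi_b\le1$ and $\phi_{c'}+\phi_b\le1$. Both are saturated, so $y:=D\phi_c=\phi_{c'}=1-\phi_b$. Put $p=n_c/n^1$ and $h=D^{1-1/\alpha}$. For finite $\alpha$ the optimality condition is
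$$\frac y{1-y}=\big((hp)^\alpha+(1-p)^\alpha\big)^{1/\alpha}.$$
For $\alpha=\infty$, water-filling gives $y/(1-y)=\max\{hp,1-p\}$.

When $n_c=n_{c'}=1$ we have $y\ge1/3$. As $n_c\to\infty$ we have $y\to h/(1+h)$. Since $\alpha\ne1$, we can choose $D>0$ to make $h$ arbitrarily small. ∎

## IV. Limits on general rules

### A. Protection and work conservation

One might hope to remove the factor in Theorem 1 by changing the weights or the objective. The next result shows that this is impossible.

**Theorem 2.** *For every $V\ge2$ and every $1\le\kappa<2V/(V+1)$, there is a network with $V$ equal slices, two classes per slice and $V+1$ resources on which no rule is protective, work conserving and $\kappa$-elastic.*

**Remark:** By Theorems 1 and 2, the best constant valid on all networks is exactly 2, and SCS attains it. For $V=2$ each class in the construction uses two resources. Thus the one-resource assumption of [1, Theorem 1] cannot be relaxed to two resources for any protective, work conserving rule.

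The device of comparing one state with $V$ neighboring states appears in [15, Theorem 3.6]. There it shows that truthful mechanisms for linear utilities cannot guarantee more than a fraction $(V+1)/(2V)$ of the proportionally fair utility. Here neither truthfulness nor closeness to proportional fairness is assumed, so the network itself must force the rates.

*Proof:* Fix $\delta\in(0,1)$ with $(2-\delta)V/(V+1)>\kappa$. The resources are $0,1,\dots,V$. Slice $v\in\{1,\dots,V\}$ has classes $a_v$ and $b_v$, with the following demands.

| Class | Resource $0$ | Resource $v$ | Each resource $w\notin\{0,v\}$ |
|---|---|---|---|
| $a_v$ | $V/(V+1)$ | $0$ | $1$ |
| $b_v$ | $0$ | $1$ | $\delta$ |

In state $\mathbf n^*$, every $a_v$ has $M^2$ users and every $b_v$ has $M$ users. State $\mathbf n^{(v)}$ is the same, except that $a_v$ has one user.

Take a protective, work conserving rule, and let $\bar\phi$ be any limit point of $\phi(\mathbf n^{(v)})$ as $M\to\infty$. Lemma 1(b) gives $\bar\phi_{b_v}\ge1/V$, and $\bar\phi_{a_w}\ge1/V$ for $w\ne v$. These $V$ classes each have demand 1 on resource $v$, so they fill it. They therefore receive exactly $1/V$ each. Moreover $\bar\phi_{b_w}=0$ for $w\ne v$, because $b_w$ also uses resource $v$.

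The constraints on class $a_v$ now read
$$\bar\phi_{a_v}+\frac{V-1}V\le\frac{V+1}V,\qquad\bar\phi_{a_v}+\frac{V-2}V+\frac\delta V\le1 .$$
The first comes from resource 0, and the second from each resource $w\notin\{0,v\}$. By Lemma 1(a) one of them is tight, so $\bar\phi_{a_v}=(2-\delta)/V$. Hence
$$\sum_v\phi_{a_v}(\mathbf n^{(v)})\to2-\delta. \tag{4}$$
On the other hand, the capacity of resource 0 shows that every $\kappa$-elastic rule satisfies
$$\sum_v\phi_{a_v}(\mathbf n^{(v)})\le\kappa\sum_v\phi_{a_v}(\mathbf n^*)\le\kappa\,\frac{V+1}V. \tag{5}$$
By the choice of $\delta$, (4) and (5) are incompatible. ∎

The two theorems also determine how closely an exactly elastic rule can follow SCS.

**Corollary 1.** *On every network, the rule*
$$\psi_c(\mathbf n)=\tfrac12\max_{0\le k<n_c}\phi_c^S(\mathbf n-k\mathbf e_c)$$
*is feasible and elastic, and satisfies $\psi\ge\phi^S/2$. For every $\theta>1/2$, there is a network on which no elastic rule gives every class at least $\theta$ times its SCS rate in every state.*

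*Proof:* Theorem 1 gives $\psi\le\phi^S$, so $\psi$ is feasible. Elasticity and the lower bound follow from the definition. On the network of Theorem 2, apply (4) to SCS, and apply (5) with $\kappa=1$ to an elastic rule with $\phi\ge\theta\phi^S$. This gives $\theta(2-\delta)\le(V+1)/V$, which fails for large $V$ and small $\delta$. ∎

The rule $\psi$ gives up a factor of 2 in both protection and efficiency. We next show that if either is kept exactly, the loss in the other is unbounded.

### B. Elasticity and efficiency

Consider two slices with arbitrary shares. Slice 1 has classes $X_1,X_2,Z_1,Z_2$, and Slice 2 has classes $Y_1,Y_2$. Lower-case letters denote their rates, and $m_i$ denotes the number of users of $Y_i$. There are six resources, three for each of $(i,j)=(1,2)$ and $(i,j)=(2,1)$:
$$x_i+y_i\le1,\qquad x_i+4y_j\le1,\qquad z_i+2y_i+\tfrac12y_j\le1. \tag{6}$$
Static partitioning gives $u_1^P=s_1$ and $u_2^P=s_2/4$ in every state.

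**Theorem 3.** *Let $0<\beta\le1$, $0\le\eta\le\beta^4/32$ and $L=\lceil512/\beta^4\rceil$. Suppose that a rule on network (6) is efficient and $(1+\eta)$-elastic, and gives $u_1\ge\beta$ in every state. Then for every integer $k\ge0$ there is a state, with $4(2L^2)^k$ users on Slice 1 and $L+1$ users on Slice 2, in which*
$$\max\{y_1,y_2\}\le2^{-k}+3\eta .$$
*In particular, every efficient elastic rule on this network has $\inf_{\mathbf n}u_v/u_v^P=0$ for some slice $v$.*

**Remark:** A main objection to full sharing in [1] is that a surge on one slice can overwhelm another. On this network, every efficient elastic rule that guarantees Slice 1 a positive utility has the same weakness. Along the states of the theorem, Slice 2 has a fixed population, and its rates are bounded by a negative power of the population of Slice 1. The conclusion is analogous to that of [10], with elasticity in place of strategy-proofness.

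The proof repeats a cycle of arrivals to Slice 1 and departures from Slice 2. When $\eta=0$, each cycle halves an upper bound on the rates of Slice 2. We first record what efficiency forces within a single state. Feasibility gives $y_1,y_2\le1/4$. If $u_1>0$, efficiency also gives
$$x_i=1-\max\{y_i,4y_j\},\qquad z_i=1-2y_i-\tfrac12y_j\ge\tfrac38 . \tag{7}$$

**Lemma 2.** *Let $0<\varepsilon\le1/4$, $L\ge128/\varepsilon$ and $\{i,j\}=\{1,2\}$. Consider an efficient allocation on network (6) with $u_1>0$ and $y_i\le(1-\varepsilon)/4$. Then $y_j\le y_i/4$ in each of the following cases:*

*(a) $m_i=Lm_j$, and $Z_i$ holds at least a quarter of the users of Slice 1;*

*(b) $m_j=Lm_i$, and $X_i$ holds at least a fraction $1-L^{-2}$ of the users of Slice 1.*

*Proof:* The claim is trivial if $y_j=0$. If $y_i=0<y_j$, then $u_2=0$, and setting $y_j=0$ would allow $u_1$ to increase. This contradicts efficiency. We may therefore assume that all rates are positive.

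The points dominated by $(\log u_1,\log u_2)$ for some positive feasible allocation form a convex set, and our allocation gives a boundary point of it. So the allocation maximizes $\theta_1\log u_1+\theta_2\log u_2$ over positive feasible allocations, for some nonzero $(\theta_1,\theta_2)\ge0$. Since $0<y_1,y_2<1/4$, either utility alone can be increased while keeping all rates positive. Thus both multipliers are positive, and we normalize $\theta_1=1$.

The KKT conditions give prices $\nu_r\ge0$ that vanish on unsaturated resources. Write $\pi_c=\sum_rd_c^r\nu_r$ and $p_c=n_c/n^{v(c)}$. Then $\phi_c\pi_c=\theta_{v(c)}p_c$ for every class. In particular,
$$\frac{y_j}{y_i}=\frac{m_j}{m_i}\cdot\frac{\pi_{Y_i}}{\pi_{Y_j}}. \tag{8}$$

Class $Y_i$ uses four resources, with demand at most 4 on each. It shares exactly one of them with each class $c$ of Slice 1. If that resource is saturated, then $\phi_c\ge\varepsilon$, because $1-y_i$, $1-4y_i$, $z_1$ and $z_2$ are all at least $\varepsilon$. Whether or not it is saturated, its price is therefore at most $p_c/\varepsilon$.

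In case (a), this gives $\pi_{Y_i}\le4/\varepsilon$. The only resource used by $Z_i$ has price $p_{Z_i}/z_i\ge1/4$, and $Y_j$ has demand $1/2$ on it. Hence $\pi_{Y_j}\ge1/8$, and (8) gives $y_j/y_i\le32/(\varepsilon L)\le1/4$.

In case (b), suppose that $y_j>y_i/4$. The resource $x_i+y_i\le1$ is then unsaturated and has price zero. The other three classes of Slice 1 together hold a fraction at most $L^{-2}$ of its users, so $\pi_{Y_i}\le4/(\varepsilon L^2)$. The resource $x_i+4y_j\le1$ has price $p_{X_i}/x_i\ge1/2$, so $\pi_{Y_j}\ge2$. Now (8) gives $y_j/y_i\le2/(\varepsilon L)<1/4$, a contradiction. ∎

*Proof of Theorem 3:* Put $\varepsilon=\beta^4/4$, and define
$$t_0=\frac{1-\beta^4}4,\qquad t_{\ell+1}=\frac{t_\ell+3\eta}2 .$$
Then $t_\ell\le2^{-\ell}+3\eta$ and $t_\ell\le\max\{t_0,3\eta\}$. Since $\eta\le\beta^4/32$, it follows that
$$t_\ell+2\eta\le(1-\varepsilon)/4 .$$
This verifies the rate hypothesis in every use of Lemma 2 below.

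Fix $k$. For $\ell=0,\dots,k$ we construct a state such that, for some ordering $(i,j)$ of $\{1,2\}$:

- Slice 1 has $4(2L^2)^\ell$ users, at least a quarter of them in $Z_i$;
- $m_i=L^{k+1-\ell}$ and $m_j=L^{k-\ell}$;
- the rule gives $y_i\le t_\ell$.

For $\ell=0$, give each class of Slice 1 one user, and take $(m_1,m_2)=(L^{k+1},L^k)$. The four rates of Slice 1 are at most 1, and their product is at least $\beta^4$. Hence $x_2\ge\beta^4$, and so $y_1\le t_0$.

Given the state for some $\ell<k$, write $t=t_\ell$. By Lemma 2(a) and (7), it has $x_i\ge1-t$. We make three changes in turn.

1. Add users to $X_i$ until the population of Slice 1 has been multiplied by $L^2$. Elasticity for $X_i$ gives $x_i\ge(1-t)/(1+\eta)\ge1-t-\eta$ in the new state. Therefore $y_i\le t+\eta$.

2. Divide $m_i$ by $L^2$, so that $m_j=Lm_i$. The previous state is recovered by adding users to $Y_i$, so elasticity gives $y_i\le(1+\eta)(t+\eta)\le t+2\eta$. Lemma 2(b) gives $y_j\le y_i/4$. By (7),
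$$z_j=1-2y_j-\tfrac12y_i\ge1-y_i\ge1-t-2\eta .$$

3. Add users to $Z_j$ until the population of Slice 1 has doubled. Elasticity for $Z_j$ gives $z_j\ge1-t-3\eta$. The constraint on $Z_j$ then gives $y_j\le(t+3\eta)/2=t_{\ell+1}$.

The resulting state has the required properties for $\ell+1$, with $i$ and $j$ exchanged.

At $\ell=k$, Slice 2 has $L+1$ users and $y_i\le t_k$. Lemma 2(a) gives $y_j\le y_i$, which proves the bound. For the last assertion, either $\inf_{\mathbf n}u_1=0$, or the bound applies with some $\beta>0$ and $\eta=0$ and gives $\inf_{\mathbf n}u_2=0$. ∎

### C. Elasticity and protection

Static partitioning is protective. It is also elastic, by Theorem 1 applied to each slice as a network of its own. We ask how much a rule with both properties can improve on it. Define the total *gain from sharing* in a state by
$$G=\sum_v\Big(\frac{u_v}{u_v^P}-1\Big).$$
Under a protective rule every term is nonnegative.

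**Theorem 4.** *For all integers $2\le K<V$, there is a network with $V$ equal slices, $\binom{V-1}K+1$ resources and demands in $\{0,1\}$ with the following property. For every protective $\kappa$-elastic rule and every $\varepsilon>0$, there is a state in which the rule has*
$$G\le\frac{\kappa K^2}{V-K}+(\kappa-1)K(K-1)+\varepsilon,$$
*while SCS gives some slice at least $(K+1)/2-\varepsilon$ times its static utility.*

**Remark:** Take $\kappa=1$. If $V\gg K^2$, the rule gains almost nothing for any slice in this state, although SCS gains a factor of about $K/2$ for one slice and protects the others. If $K$ is the largest integer with $K^2+K<V$, then $G<1$ for small $\varepsilon$. Some slice then falls short of its SCS utility by a factor of at least $(1/4-o(1))\sqrt V$.

The idea is that one slice can gain only by taking capacity from $K$ others, which must be compensated on a second resource. Elasticity makes each compensation persist when the compensated class grows. Too many such claims then meet in the same state.

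*Proof:* Let $s=1/V$ and $W=\{1,\dots,V-1\}$. There is a resource $0$, and a resource $r_I$ for each $K$-element set $I\subseteq W$. All nonzero demands equal 1.

- Slice 0 has one class $c_0$, which uses every $r_I$.
- Slice $v\in W$ has a class $a_v$, which uses resource 0 and every $r_I$ with $v\notin I$.
- Slice $v\in W$ also has a class $b_v$, which uses every $r_I$ with $v\in I$.

Classes $a_v$ and $b_v$ share no resource, so every slice has static utility $s$. The constraint of $r_I$ is
$$\phi_{c_0}+\sum_{v\in W\setminus I}\phi_{a_v}+\sum_{v\in I}\phi_{b_v}\le1. \tag{9}$$

For $T\subseteq W$, define a state $\mathbf n(T)$ as follows. Class $a_v$ has $K-1$ users if $v\in T$, and $M$ users otherwise. Every other class has one user. Let $M\to\infty$ along a subsequence on which the rule's allocation in each $\mathbf n(T)$ converges, say to $\phi^T$. Protection, Lemma 1(b) and the AM-GM inequality give
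$$\phi^T_{c_0}\ge s,\qquad\phi^T_{a_v}\ge s\ \ (v\notin T),\qquad(K-1)\phi^T_{a_v}+\phi^T_{b_v}\ge Ks\ \ (v\in T). \tag{10}$$

*Choice of the state.* Let $J\subseteq W$ have $K-1$ elements. Apply (9) to any $K$-element set containing $J$. By (10),
$$\sum_{v\in J}\phi^J_{b_v}\le1-s-(V-1-K)s=Ks .$$
Summing the last inequality of (10) over $J$ then gives $\sum_{v\in J}\phi^J_{a_v}\ge Ks-Ks/(K-1)$. Since $|W\setminus J|=V-K$, the capacity of resource 0 implies
$$\frac1{V-K}\sum_{v\in W\setminus J}\phi^J_{a_v}\le s(1+\xi),\qquad\xi:=\frac K{(K-1)(V-K)} .$$

For $v\in W\setminus J$, state $\mathbf n(J)$ arises from $\mathbf n(J\cup\{v\})$ by adding users to $a_v$. Hence $\phi_{a_v}^{J\cup\{v\}}\le\kappa\,\phi_{a_v}^J$. Choose $J$ uniformly at random, and then $v$ uniformly in $W\setminus J$. Then $J\cup\{v\}$ is a uniform $K$-element set, and $v$ is uniform within it. So some $K$-element set $I$ satisfies
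$$\sum_{v\in I}\phi^I_{a_v}\le\kappa Ks(1+\xi). \tag{11}$$

*Gain of the rule.* Consider the rule's allocation $\phi$ in state $\mathbf n(I)$. We have $u_0=\phi_{c_0}$, and $u_v\le\phi_{a_v}^{M/(M+1)}=\phi_{a_v}+o(1)$ for $v\in W\setminus I$. For $v\in I$, protection and AM-GM give
$$u_v-s\le K(u_v-s)\le(K-1)(\phi_{a_v}-s)+(\phi_{b_v}-s).$$
Sum these bounds over all slices. By (9) and $Vs=1$, followed by (11),
$$\limsup G\le\frac{K-1}s\sum_{v\in I}\big(\phi^I_{a_v}-s\big)\le K(K-1)\big(\kappa(1+\xi)-1\big).$$
The right-hand side equals $\kappa K^2/(V-K)+(\kappa-1)K(K-1)$.

*Gain of SCS.* In state $\mathbf n(I)$, the classes $b_v$ with $v\notin I$ have limiting weight zero. Give them rate zero. Put price $(K-1)/(K+1)$ on resource 0, price $2/(K+1)$ on $r_I$, and price zero elsewhere. Allocate to the remaining classes as follows.

| Class | Limiting weight | Rate | Total price |
|---|---|---|---|
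| $c_0$ | $s$ | $(K+1)s/2$ | $2/(K+1)$ |
| $a_v$, $v\notin I$ | $s$ | $s$ | $1$ |
| $a_v$, $v\in I$ | $(K-1)s/K$ | $(K+1)s/K$ | $(K-1)/(K+1)$ |
| $b_v$, $v\in I$ | $s/K$ | $(K+1)s/(2K)$ | $2/(K+1)$ |

Resources 0 and $r_I$ each carry load $(V-1-K)s+(K+1)s=1$. Any other resource $r_{I'}$ carries load
$$1+|I\setminus I'|\,s\Big(\frac{K+1}{2K}-1\Big)\le1 .$$
In each row, rate times price equals weight. The allocation thus satisfies the KKT conditions of the limiting SCS problem. By Lemma 1(c), $\phi^S_{c_0}(\mathbf n(I))/s\to(K+1)/2$. Taking $M$ large in the subsequence completes the proof. ∎

## V. Conclusions and future work

Protection, efficiency and load-driven elasticity are compatible when each user needs one resource, and can be incompatible when users need two. SCS with logarithmic utility keeps the first two goals and loses at most a factor of 2 in the third. No rule based on the current user counts achieves a better universal constant. For such rules, elasticity is also the only one of the three goals that can be relaxed alone at a cost bounded over all networks.

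Two quantitative gaps remain. For a fixed number $V$ of equal slices, the best elasticity factor of a protective, work conserving rule lies between $2V/(V+1)$ and $2-1/V$. The least worst-case loss of a slice under a protective elastic rule, relative to SCS, lies between $\Omega(\sqrt V)$ and the factor $V$ guaranteed by static partitioning. It would also be useful to characterize the networks on which all three goals can be met exactly.
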